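\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ravg}{r_{\mathrm{average}}(\mathrm{RP})}
\newcommand{\OPT}{SW_{\mathrm{OPT}}(A)}
\newcommand{\RP}{SW_{\mathrm{RP}}(A)}

\title{Average-case Analysis of Random Priority by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the assignment problem, $n$ indivisible items are allocated to $n$ agents according to their reported preferences. The \textit{Random Priority} mechanism can miss the optimal social welfare by a factor of order $\sqrt n$, but it does much better on random instances. Suppose that each agent has one value preset to $0$ and one preset to $1$, and that all other values are drawn independently from a distribution on $[0,1]$ with mean $\mu>0$. Gao and Zhang used the Berry--Esseen Theorem to show that the \textit{average-case approximation ratio} is asymptotically at most $1/\mu$. We give a proof of a few lines, based on the fact that each of $N$ nonnegative i.i.d.\ variables has an expected share of at most $1/N$ in their sum. It needs no tail estimate and no case distinction, and it gives the bound $\frac{n}{n-1}\cdot\frac1\mu$ for every $n\ge2$. An equally short argument recovers their constant bound for non-identical distributions whose means sum to $\Omega(n^2)$. It drops their variance condition and requires independence only between agents.
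\end{abstract}

\section{Introduction}
A mechanism that must elicit preferences truthfully, and cannot charge payments, usually has to give up some social welfare. The \textit{assignment problem}, in which each of $n$ agents receives one of $n$ items, is a basic setting in which to measure this loss. Its best-known mechanism is \textit{Random Priority}: the agents queue in a uniformly random order, and each takes her favorite among the items that are left.

For unit-range values, the worst-case ratio of the optimal welfare to the welfare of Random Priority is $\Theta(\sqrt n)$, and no truthful mechanism has a better order of growth \cite{FFZ}. Deng, Gao and Zhang \cite{DGZ} proposed to study the expectation of this ratio on a random instance, and bounded it by $1+e$ for uniformly distributed values. Gao and Zhang \cite{GZ} then treated general distributions. In their model each agent has two preset values, $0$ and $1$. The other values, which we call \textit{free}, are random in $[0,1]$. Their main theorem bounds the expected ratio by $1/\mu$, in the limit of large $n$, when the free values are i.i.d.\ with mean $\mu$. Their second theorem gives a constant bound for independent free values, under one condition on the means and one on the variances.

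This paper gives short proofs of both theorems, in the following stronger forms.
\begin{itemize}
\item If the free values are i.i.d.\ with mean $\mu>0$, then the expected ratio is at most $\frac{n}{n-1}\cdot\frac1\mu$ for every $n\ge2$ (Theorem~\ref{thm:iid}).
\item If different agents have independent valuation vectors, and the means of the free values sum to $M>0$, then the expected ratio is at most $n^2/M$ (Theorem~\ref{thm:ind}). The values of a single agent may be arbitrarily correlated.
\end{itemize}

The proof in \cite{GZ} splits the instances at a tuned welfare threshold. It bounds the probability of falling below the threshold by the Berry--Esseen Theorem and a Gaussian tail estimate. It then bounds the ratio on that event by the worst-case theorem of \cite{FFZ}, and shows that the resulting error terms vanish. One can shorten this by substituting Chebyshev's or Hoeffding's inequality, but the threshold, the two cases and the error terms remain.

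We start from the same elementary bound as \cite{GZ}: the ratio is at most $n^2/T$, where $T$ is the sum of all values. We never show that $T$ is concentrated. Instead, we replace the preset $1$'s by fresh samples. This can only decrease $T$, and it leaves a sum of i.i.d.\ terms, so symmetry bounds $\E[1/T]$ in one line.

\subsection{Related Work}
The closest work is \cite{GZ}, and we know of no other published proof of its theorems. The fact that Random Priority gives every agent at least her average value is well known. The argument that we include for it appears in \cite[proof of Lemma~7]{FFZ}.

Our probabilistic tools are also classical, and we claim only their application here. The expected share of one term in an i.i.d.\ sum is a textbook exercise. Chao and Strawderman \cite{CS} computed $\E[1/(1+Y)]$ for binomial $Y$, and our two estimates on reciprocals extend the familiar bound that follows from their formula. Leaving out one summand, as we do in Section~\ref{sec:ind}, is the standard step in size-biasing an independent sum \cite{GR}.

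Random assignment markets have been studied under other measures as well. Che and Tercieux \cite{CT} showed that, for a class of random preferences, Pareto efficient mechanisms approach the utilitarian upper bound in large markets. Caragiannis, Gkatzelis and Homrighausen \cite{CGH} designed ordinal mechanisms for agents whose own values may be correlated but whose favorite items are uniformly random. They bound a ratio of expectations, and their analysis also involves expected reciprocals of Bernoulli sums.

\section{Preliminaries}
We use the model of \cite{GZ}. There are $n\ge2$ agents and $n$ items. An instance is a matrix $A=[a_{ij}]$, where $a_{ij}\in[0,1]$ is the value of item $j$ to agent $i$. In each row, one entry is preset to $1$ and another to $0$. The set $S$ of these $2n$ positions is fixed but arbitrary. The other $n(n-2)$ entries are the free values. We write
\[
T=\sum_{i,j}a_{ij}=n+\sum_{(i,j)\notin S}a_{ij}.
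\]

The social welfare of a matching is the sum of the agents' values for their items. Let $\OPT$ be the largest welfare of a matching. Let $\RP$ be the welfare of Random Priority (RP), averaged over the $n!$ orders of the agents. For definiteness, ties are broken in favor of the item of lowest index; the two theorems hold for any tie-breaking rule. The \textit{average-case approximation ratio} is
\[
\ravg=\E\left[\frac{\OPT}{\RP}\right],
\]
where the expectation is over the free values. Throughout, we read $0/0$ as $0$.

\begin{lemma}\label{lem:rp}
For any distribution of the free values, $\ravg\le n^2\,\E[1/T]$.
\end{lemma}
\begin{proof}
When an agent is $k$-th in the order, only $k-1$ items are gone, so she gets at least the $k$-th largest value in her row. Each position has probability $1/n$, so her expected utility is at least the average of her row. Hence $\RP\ge T/n$ on every instance, while $\OPT\le n$.
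\end{proof}

\section{Independent and Identically Distributed Values}\label{sec:iid}
In this section the free values are drawn independently from a distribution $D$ on $[0,1]$. By Lemma~\ref{lem:rp} it remains to bound $\E[1/T]$, which the next lemma does by symmetry.

\begin{lemma}\label{lem:sym}
Let $x_1,\dots,x_N$ be i.i.d.\ in $[0,1]$ with mean $\mu>0$. Let $W$ be a positive random variable that is independent of $x_1$ and satisfies $W\ge x_1+\dots+x_N$. Then $\E[1/W]\le 1/(N\mu)$.
\end{lemma}
\begin{proof}
The $N$ shares $x_k/(x_1+\dots+x_N)$ have the same distribution, and their sum is at most $1$. Therefore
\[
\mu\,\E\left[\frac1W\right]=\E\left[\frac{x_1}{W}\right]\le\E\left[\frac{x_1}{x_1+\dots+x_N}\right]\le\frac1N. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:iid}
If the free values are i.i.d.\ in $[0,1]$ with mean $\mu>0$, then for every $n\ge2$ and every choice of preset positions,
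\[
\ravg\le\frac{n}{n-1}\cdot\frac1\mu .
\]
\end{theorem}
\begin{proof}
Let $N=n(n-1)$. Draw $x_1,\dots,x_n$ from $D$, independently of each other and of $A$, and let $x_{n+1},\dots,x_N$ be the free values. Then $T=n+x_{n+1}+\dots+x_N$ is independent of $x_1$ and is at least $x_1+\dots+x_N$. Lemmas~\ref{lem:rp} and~\ref{lem:sym} give $\ravg\le n^2/(N\mu)$.
\end{proof}

This completes the proof of the main theorem of Gao and Zhang \cite[Theorem~2]{GZ}. Their argument establishes $\ravg\le1/\mu+O(n^{-1/2})$ for each fixed $D$ of positive variance. Theorem~\ref{thm:iid} reduces the error term to $1/((n-1)\mu)$ and needs no assumption on the variance.

\subsection{The Error Term}
Theorem~2 of \cite{GZ} is worded without an error term, although its proof is asymptotic. We add two observations about this wording. Neither is needed for our theorems.

First, the bound $1/\mu$ cannot hold for all $n$ and all $D$. Fix $n\ge3$ and let $D$ be uniform on $[1-\varepsilon,1]$. Agents $1,\dots,n-1$ have their preset $0$ on item $n$, agent $n$ has hers on item $1$, and everyone has the preset $1$ on item $2$. Giving item $i$ to agent $i$ shows that $\OPT\ge n(1-\varepsilon)$. If agent $n$ is first in the order, she takes item $2$, and item $n$ then goes to an agent who values it at $0$. So $\RP\le n-1/n$, and
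\[
\ravg\ge\frac{1-\varepsilon}{1-n^{-2}}>\frac{1}{1-\varepsilon/2}=\frac1\mu
\]
for all sufficiently small $\varepsilon>0$.

Second, for a fixed $D$ of positive variance, the bound $1/\mu$ does hold with no error term once $n$ is large. This also follows from Lemma~\ref{lem:sym}, if we reveal the rows one at a time as in the classical analysis of greedy assignment \cite{Kurtzberg}.

\begin{proposition}
Let the free values be i.i.d.\ from a distribution $D$ on $[0,1]$ with mean $\mu$ and positive variance. Let $\nu>\mu$ be the expected maximum of two independent samples from $D$. Then $\ravg\le n/((n-3)\nu)$ for $n\ge4$. In particular, $\ravg\le1/\mu$ whenever $n\ge3\nu/(\nu-\mu)$.
\end{proposition}
\begin{proof}
Fix an order $\pi$ of the agents, and let $W_\pi$ be the resulting welfare. For $2\le k\le n-3$, the $k$-th agent finds at least four items, and her values for at least two of them are free. Take the two such items of lowest index, and let $z_k$ be the larger of her values for them. The rows of the earlier agents determine these two items as well as $z_2,\dots,z_{k-1}$, and her own row is independent of those rows. So the $z_k$ are i.i.d.\ with mean $\nu$.

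The first agent gets value $1$, so $W_\pi\ge1+z_2+\dots+z_{n-3}$. Let $z_1$ be the maximum of two fresh samples. Lemma~\ref{lem:sym}, applied to $z_1,\dots,z_{n-3}$, gives $\E[1/W_\pi]\le1/((n-3)\nu)$. Finally, $\OPT\le n$, and by convexity $1/\RP$ is at most the average of $1/W_\pi$ over all $\pi$.
\end{proof}

\section{Independent but not Necessarily Identical Agents}\label{sec:ind}
We now let each free value $a_{ij}$ have its own distribution on $[0,1]$, with mean $\mu_{ij}$ and variance $\sigma_{ij}^2$. Gao and Zhang \cite[Theorem~4]{GZ} obtain a constant ratio when all free values are independent and
\[
\text{(i)}\ \sum_{(i,j)\notin S}\mu_{ij}=\Omega(n^2),
\qquad
\text{(ii)}\ \sum_{(i,j)\notin S}\sigma_{ij}^2=\omega(n).
\]
We need only condition (i) and independence of the rows. The shares of the summands no longer have the same distribution, but they still add up to at most $1$, and this is enough.

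\begin{lemma}\label{lem:loo}
Let $Y_1,\dots,Y_n$ be independent random variables in $[0,n]$, with sum $Y$. Then $\E[Y]\cdot\E[1/(n+Y)]\le1$.
\end{lemma}
\begin{proof}
The positive variable $n+Y-Y_i$ is independent of $Y_i$ and lies between $Y$ and $n+Y$. Therefore
\[
\E[Y_i]\,\E\left[\frac1{n+Y}\right]
\le\E[Y_i]\,\E\left[\frac1{n+Y-Y_i}\right]
=\E\left[\frac{Y_i}{n+Y-Y_i}\right]
\le\E\left[\frac{Y_i}{Y}\right].
\]
Summing over $i$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:ind}
If the rows of $A$ are independent and $M=\sum_{(i,j)\notin S}\mu_{ij}$ is positive, then
\[
\ravg\le\frac{n^2}{M}.
\]
\end{theorem}
\begin{proof}
Let $Y_i$ be the sum of the free values in row $i$. Then $T=n+Y$ and $\E[Y]=M$, so Lemmas~\ref{lem:rp} and~\ref{lem:loo} give the bound.
\end{proof}

Condition (i) says that $M\ge\underline{\mu}\,n^2$ for some constant $\underline{\mu}>0$ and all large $n$. For each such $n$, Theorem~\ref{thm:ind} gives $\ravg\le1/\underline{\mu}$, which is the constant that \cite{GZ} reaches in the limit. For the finitely many remaining $n$, Lemma~\ref{lem:rp} and $T\ge n$ give $\ravg\le n$. Hence the ratio is bounded by a constant.

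\section{Conclusion}
In the model with preset values $0$ and $1$, both theorems of Gao and Zhang follow from two facts. Random Priority gives each agent at least her average value, and the shares of the terms in a nonnegative sum add up to at most one. Theorems~\ref{thm:iid} and~\ref{thm:ind} use nothing else about the mechanism, so they hold for every mechanism whose expected welfare on each instance is at least $T/n$.

Gao and Zhang also asked about correlated preferences. Theorem~\ref{thm:ind} gives a constant ratio under condition (i) when the correlation is confined to each agent's own values. Our argument does not cover correlation between different agents.

\begin{thebibliography}{9}

\bibitem{CGH}
I.~Caragiannis, V.~Gkatzelis, and S.~Homrighausen.
The distortion of prior-independent $b$-matching mechanisms.
arXiv:2602.11404, 2026.

\bibitem{CS}
M.~T. Chao and W.~E. Strawderman.
Negative moments of positive random variables.
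\textit{Journal of the American Statistical Association}, 67:429--431, 1972.

\bibitem{CT}
Y.-K. Che and O.~Tercieux.
Payoff equivalence of efficient mechanisms in large matching markets.
\textit{Theoretical Economics}, 13(1):239--271, 2018.

\bibitem{DGZ}
X.~Deng, Y.~Gao, and J.~Zhang.
Smoothed and average-case approximation ratios of mechanisms: Beyond the worst-case analysis.
In \textit{MFCS}, pages 16:1--16:15, 2017. arXiv:1705.07200.

\bibitem{FFZ}
A.~Filos-Ratsikas, S.~K.~S. Frederiksen, and J.~Zhang.
Social welfare in one-sided matchings: Random priority and beyond.
In \textit{SAGT}, pages 1--12, 2014. Lemma numbering follows arXiv:1403.1508.

\bibitem{GZ}
Y.~Gao and J.~Zhang.
Average-case analysis of the assignment problem with independent preferences.
arXiv:1906.00182, 2019.

\bibitem{GR}
L.~Goldstein and Y.~Rinott.
Multivariate normal approximations by Stein's method and size bias couplings.
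\textit{Journal of Applied Probability}, 33(1):1--17, 1996.

\bibitem{Kurtzberg}
J.~M. Kurtzberg.
On approximation methods for the assignment problem.
\textit{Journal of the ACM}, 9(4):419--439, 1962.

\end{thebibliography}

\end{document}
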